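# Near-Linear Time Algorithm for ARRIVAL with Many Particles on Tree-like Multigraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rotor graph, each vertex sends the particles it receives along its outgoing arcs in a fixed cyclic order, and ARRIVAL asks in which sink a particle ends. On tree-like multigraphs with $n$ vertices and $m$ arcs, Auger, Coucheney and Duhazé solved this problem for one particle in $O(m^2\log m)$ bit operations. We give deterministic near-linear algorithms for this class, with arcs listed explicitly and a sink reachable from every vertex. The destination forest, which gives the answer for all starting vertices, is computed in $\tilde O(m)$ bit operations. For fewer than $2^L$ particles placed arbitrarily, the number of particles in each sink and the final rotor configuration are computed in $\tilde O(m+nL)$ bit operations, or in $O(m+n\log^3 m)$ arithmetic operations. The one-particle games in which one or two players choose initial rotor positions are also solved in $\tilde O(m)$ bit operations.

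## 1 Introduction

Rotor routing is a deterministic counterpart of the random walk; see [15] for an introduction. Each vertex of a directed graph carries a rotor pointing to one of its outgoing arcs. A particle leaves along this arc, the rotor advances to the next one, and the process stops when the particle enters a sink. The walk may be exponentially long. Predicting its last vertex is the problem ARRIVAL, introduced by Dohrau et al. [6], who placed it in NP ∩ co-NP.

After a subexponential algorithm [10] and a quasi-polynomial one for bounded treewidth [14], Fan and Kim [8] proved that ARRIVAL is in P. Their algorithm routes one particle in $O(n^4m)$ rational operations on a graph with $n$ vertices and $m$ arcs. The version with many particles reduces to finding a fixed point of an $\ell_1$-contraction [14], for which Chen and Daskalakis [5] gave a polynomial algorithm based on repeated linear programming. The question is now how fast these problems can be solved.

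For *tree-like multigraphs*, whose underlying undirected graph is a tree, Auger, Coucheney and Duhazé [2] compute the exit sinks of all vertices in $O(m)$ arithmetic operations. The *return flows* that they manipulate can have $\Theta(m^2)$ bits in total, and their bit complexity is $O(m^2\log m)$. They left the case of several particles open. It was solved for a family of path multigraphs in [3]. Ghorbani, Hoff and Mnich [11] then used affine approximations of return flows to obtain quasi-polynomial time on all tree-like multigraphs, and polynomial time in special cases.

### Contributions and Organization of the Paper

Our main result is the following. The notation $\tilde O$ hides factors polynomial in $\log(m+L)$, with $L=1$ for one-particle problems.

**Theorem 1.** *Let $G$ be a stopping tree-like rotor multigraph with $n$ vertices and $m$ explicitly listed arcs, and let $\rho$ be a rotor configuration. The following can be computed deterministically.*

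*(a) The destination forest $D(\rho)$, hence the exit sink of every vertex, in $\tilde O(m)$ bit operations.*

*(b) For any initial distribution of fewer than $2^L$ particles, the number of particles ending in each sink and the final rotor configuration, in $\tilde O(m+nL)$ bit operations, or in $O(m+n\log^3m)$ arithmetic operations.*

Up to logarithmic factors, these bit bounds equal the time needed to read the graph and one $L$-bit count per vertex. The table compares our results (in bold) with the earlier bounds known to us on tree-like multigraphs.

| Problem | Earlier bound | Bit operations here |
|---|---|---|
| Destination forest | $O(m^2\log m)$ bit operations [2] | $\boldsymbol{\tilde O(m)}$ |
| Fewer than $2^L$ particles | quasi-polynomial [11]; polynomial via [14, 5] | $\boldsymbol{\tilde O(m+nL)}$ |
| One- and two-player games of [2] | $\tilde O(m^2)$ bit operations [2] | $\boldsymbol{\tilde O(m)}$ |

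Section 2 contains the definitions. Section 3 shows how to run a return-flow computation without writing its intermediate values. It combines heavy paths [19] with a recursion on remainders, of the kind used for fast gcd computation [4] and for iterating the Collatz map [7]. Section 4 deduces part (a).

Section 5 proves part (b). The associated Markov chain determines the outcome up to $O(m)$ undecided events; approximations of this kind appear in [9, 16]. Our main step shows that one pass over the tree, carrying only $O(\log^2m)$ generalized return flows per edge, decides a quarter of these events. It uses the compaction technique of Munro and Paterson [18] for selection, developed further in [17, 1].

Section 6 treats the games.

## 2 Basic Definitions

### 2.1 Rotor Routing Mechanics

We use the model of [2]. A *rotor multigraph* $G$ is a directed multigraph without loops on $V=V_0\cup S_0$, where $S_0$ is the set of *sinks*. Each $v\in V_0$ has a cyclic permutation $\theta_v$ of its $d_v$ outgoing arcs. The graph is *stopping* if every vertex has a directed path to a sink. It is *tree-like* if its underlying simple undirected graph is a tree and the sinks are leaves. Throughout, $G$ has both properties and $m\ge2$. Logarithms are in base 2.

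A *rotor configuration* $\rho$ selects an outgoing arc $\rho(v)$ at each $v\in V_0$. Routing a particle at $v$ moves it along $\rho(v)$ and then replaces $\rho(v)$ by $\theta_v(\rho(v))$.

**Definition 2 (Counting functions).** Let $a_{vw}$ be the number of arcs from $v$ to $w$. For $t\ge0$, let $f_{vw}(t)$ be the number of the first $t$ departures from $v$ that go to $w$. We extend $f_{vw}$ to $\mathbb Z$ by $f_{vw}(t+d_v)=f_{vw}(t)+a_{vw}$.

An argument of $f_{vw}$ is called a *time* at $v$. The increments of $f_{vw}$ are 0 or 1, so $f_{vw}$ is onto $\mathbb Z$ when $a_{vw}>0$. The *mirror* functions $\bar f_{vw}(t)=-f_{vw}(-t)$ are the counting functions of the reversed rotor orders, started at $\theta_v^{-1}(\rho(v))$.

Place $\sigma_v\geq 0$ particles on each $v\in V_0$, fewer than $2^L$ in total, and route them until all are in sinks. The process terminates, and the number $x_v$ of departures from $v$ does not depend on the order of the moves [15]. The vector $x$ is the *odometer*. The final rotor at $v$ is given by $x_v\bmod d_v$. The next fact is standard.

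**Lemma 3 (Least action).** *The odometer is the least $y\in\mathbb N^{V_0}$ such that $y_v=\sigma_v+\sum_{u\in V_0}f_{uv}(y_u)$ for all $v$.*

*Proof.* The odometer is a solution. Let $y$ be any solution, and suppose that some move is the first to make a vertex $v$ exceed $y_v$ departures. Before this move, $v$ has held at most $\sigma_v+\sum_uf_{uv}(y_u)=y_v$ particles, and all of them have left. So the move is impossible. ∎

### 2.2 Cycle Pushing and Components

*Pushing* a directed cycle formed by arcs of $\rho$ advances each rotor of the cycle once. Every maximal sequence of pushes is finite and ends in the same acyclic configuration $D(\rho)$, the *destination forest*. A single particle started at $v$ ends in the sink reached from $v$ along $D(\rho)$ (see [2, Section 2]).

A *component* is a strongly connected component of the subgraph induced by $V_0$. Its underlying graph is a tree $T$, and $a_{vw},a_{wv}\ge1$ for every edge $vw$ of $T$; we then write $v\sim w$. Cycle pushes in different components are independent. Particles can be routed one component at a time in topological order, treating outside vertices as sinks and including earlier arrivals in $\sigma$.

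In Sections 3 to 5 we therefore fix a component $T$ with $s$ vertices, and put $m_T=\sum_{v\in T}d_v\ge s$. The arcs leaving $T$ are counted by
$$b_v=\sum_{w\notin T}a_{vw},\qquad e_v(t)=\sum_{w\notin T}f_{vw}(t).$$
Some $b_v$ is positive, since $G$ is stopping. When $T$ is rooted, $o$ denotes its root and $T_v$ the subtree of $v$. For a vector $\tau$, we write $\tau(T_v)=\sum_{u\in T_v}\tau_u$.

### 2.3 Complexity Issues

We work on a random access machine. The *arithmetic* cost charges one unit for each addition, subtraction, multiplication, Euclidean division or comparison of integers. The *bit* cost charges for every bit handled, including addresses. Operations on $B$-bit integers then cost $O(B\log B)$ [13, 4].

In $O(m)$ operations we store the positions of the arcs from $v$ to $w$ in the rotor order, for all adjacent $v,w$. When $a_{vw}>0$, computing $\max\{t:f_{vw}(t)\le j\}$ then takes $O(1)$ operations. Computing $f_{vw}(t)$ takes $O(1)$ operations and a binary search. The same holds for $e_v$. When a root is fixed, a table of length $d_v$ removes the binary search for the parent of $v$.

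We fix
$$M=2^{L+5}m^2,\qquad \mu=\lceil3\log M\rceil=O(L+\log m),$$
and call $\|t\|=\log(|t|+1)$ the *size* of an integer $t$.

## 3 Sweeps of a Tree-like Multigraph

### 3.1 Transfers

**Definition 4 (Transfer).** For $v\sim w$, the *transfer* of a time $t$ from $v$ to $w$ with *offset* $c\in\mathbb Z$ is
$$\psi^c_{vw}(t)=\max\{y\in\mathbb Z: f_{wv}(y)\le f_{vw}(t)+c\}.$$

This is the propagation of return flows of [2], written in terms of times and with an arbitrary offset. The map $\psi^c_{vw}(t)$ is nondecreasing in $t$ and $c$, and the definition gives
$$f_{wv}(\psi^c_{vw}(t))=f_{vw}(t)+c,\qquad \psi^c_{vw}(t+d_va_{wv})=\psi^c_{vw}(t)+d_wa_{vw}.\tag{1}$$

**Lemma 5 (Growth along an edge).** *Let $v\sim w$ and $|f_{vw}(t)-f_{wv}(t')|\le M$. Then the sizes of $t$ and $t'$ differ by at most $\mu$. If $\|t\|\ge\mu$, then $t$ and $t'$ have the same sign.*

*Proof.* We have $\lfloor|t|/m\rfloor\le|f_{vw}(t)|\le|t|$ and $t\,f_{vw}(t)\ge0$, and likewise for $f_{wv}$. Hence $|t'|+1\le m(|t|+M+1)\le M^3(|t|+1)$, and symmetrically. If $|t|\ge M^3-1$, then $|f_{vw}(t)|>M$. So $f_{wv}(t')$ is nonzero and has the sign of $t$. ∎

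**Definition 6 (Sweep).** Let $T$, or a subtree of it, be rooted. In a *sweep of width $K$*, each vertex starts with a list of at most $K$ times, and vertices are treated from the leaves to the root. At $v$, the following is done for each child $u$ in turn.

1. Each time in the final list of $u$ is transferred to $v$, with its own offset in $[-M,M]$.
2. At most $2K$ comparisons are made, each between a time just transferred and a time in the current list of $v$.
3. At most $K$ times from these two lists are kept, in some order, as the new list of $v$.

The offsets, comparisons and kept times at $v$ are chosen by a *control program*. This program sees the outcomes of earlier comparisons in $T_v$, but not the values of the times.

### 3.2 Fast Execution

A sweep makes $O(Ks)$ transfers and comparisons, but the times may grow along the way. We avoid writing most of them.

**Theorem 7 (Fast sweep).** *Consider a sweep of width $K$. Let $\omega_v\ge\mu$ be integers such that the initial times at $v$ have size at most $\omega_v$. Suppose that $W=\sum_v\omega_v$ is polynomial in $m+L$. The outcomes of all comparisons and the final list of the root can be computed in $\tilde O(KW)$ bit operations, plus the cost of the control program.*

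*Proof.* By Lemma 5 and induction, every time at $v$ has size at most $\omega(T_v)$. At each vertex that has children, call one child $u$ maximizing $\omega(T_u)$ *heavy*, and the others *light*. This partitions the tree into heavy paths.

Consider a heavy path $v_1,\dots,v_\ell$, numbered upwards, and suppose that the final lists of its light children have been computed recursively. *Step $i$* is the treatment of $v_i$. Its weight is $B_i=\omega(T_{v_i})-\omega(T_{v_{i-1}})\ge\mu$, with $B_1=\omega_{v_1}$. Call a time *local* to step $i$ if it is initial at $v_i$ or is transferred from a light child of $v_i$. Local times have size at most $B_i$. By Definition 6, a time arriving from $v_{i-1}$ is compared only with local times during step $i$.

For an interval $I$ of steps, put
$$B=\sum_{i\in I}B_i,\qquad \alpha=\prod_{i\in I,\ i>1}d_{v_{i-1}}a_{v_iv_{i-1}},\qquad \beta=\prod_{i\in I,\ i>1}d_{v_i}a_{v_{i-1}v_i}.$$
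Then $\alpha,\beta\le2^B$. The following routine executes $I$ on a given entering list.

> **Run($I$).**
>
> 1. Write each entering time $t$ with $|t|\ge2^{2B}$ as $t'+q\alpha$, where $t'$ has the sign of $t$ and $2^{2B}\le|t'|<2^{2B}+\alpha$. Replace $t$ by $t'$.
> 2. Choose $i\in I$ such that the intervals $I^-$ and $I^+$ before and after $i$ each have weight at most $B/2$. Call Run($I^-$), execute step $i$ directly, and call Run($I^+$). Empty intervals are skipped.
> 3. To each surviving time that was replaced in line 1, add the corresponding $q\beta$.

*Correctness.* Compare the direct executions of $I$ with and without the replacements. By Lemma 5, both $t$ and $t'$ keep their sign throughout $I$, and their sizes stay above $2B-|I|\mu\ge B$. Each comparison involving them is therefore decided by this sign.

By induction on the steps, the two executions have the same comparison outcomes, hence the same offsets and the same survivors. Applying (1) at each step turns the initial difference $q\alpha$ into $q\beta$. So Run is correct by induction on $|I|$. We call it on the whole path with an empty entering list.

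*Cost.* All times handled in line 2 have size $O(B)$. Charge lines 1 and 3 to the calling interval, and compute the products $\alpha,\beta$ from those of the subintervals. The transfers and comparisons for a light child $u$ cost $\tilde O(K\omega(T_u))$, because a comparison only needs to read as many bits as its shorter operand has. Thus $I$ is charged $\tilde O(KB)$.

A fixed $\omega_w$ contributes to the weights of $O(\log W)$ heavy paths, since a light subtree has at most half the weight of its parent's subtree. On each of these paths it contributes to $O(\log W)$ intervals. Summing over $w$ gives $\tilde O(KW)$. ∎

## 4 The Destination Forest

### 4.1 Capped Systems

Both the destination forest and the final rotor configuration will be obtained from the following problem.

**Definition 8 (Capped system).** A *capped system* on $T$ consists of integers $\varphi_{vw}=-\varphi_{wv}\in[-M,M]$ for $v\sim w$, and a nonempty finite set of *caps* $(v,c)\in T\times\mathbb Z$. A vector $y\in\mathbb Z^T$ is *feasible* if
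$$f_{vw}(y_v)-f_{wv}(y_w)=\varphi_{vw}\ \text{ for all }v\sim w,\qquad y_v\le c\ \text{ for all caps }(v,c).$$

**Lemma 9 (Greatest vector).** *A capped system has a greatest feasible vector $z$. Any one coordinate of $z$ is computed by a sweep of width 1. Deleting caps $(v,c)$ with $z_v<c$ does not change $z$.*

*Proof.* Root the tree at any vertex $o$. Let $t_v$ be the minimum of the caps at $v$ and of $\psi_{uv}^{\varphi_{vu}}(t_u)$ over the children $u$ with $t_u$ finite. An empty minimum is $+\infty$ and is represented by an empty list. This is a sweep of width 1, and $t_o$ is finite. By induction, every feasible $y$ satisfies $y\le t$.

Conversely, set $y_o=t_o$ and proceed downwards. Let $y_v\le t_v$ and let $u$ be a child of $v$. If $t_u$ is finite, then $f_{vu}(y_v)-\varphi_{vu}\le f_{uv}(t_u)$. Since $f_{uv}$ is nondecreasing and onto, in all cases some $y_u\le t_u$ satisfies the equation of the edge $uv$. Hence $t_o$ is the largest feasible value at $o$. Feasible vectors are closed under componentwise maximum and $o$ is arbitrary, so $z$ exists and $z_o=t_o$.

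Finally, follow terms attaining the minimum from $o$ down to a cap $(v,c)$. By (1), the construction above can take $y=t$ along this path. Thus $z_v=c$, and this cap is not deleted. Deleting other caps leaves $t$ unchanged on the path, and in particular at $o$. ∎

The vector $z$ may need quadratically many bits, but rotor positions depend only on its residues.

**Theorem 10 (All residues).** *Suppose that each vertex has at most one cap, and that all cap values lie in $[-M,M]$. Then all residues $z_v\bmod d_v$ can be computed in $\tilde O(s\mu)$ bit operations, or in $O(s\log^2m)$ arithmetic operations.*

*Proof.* We divide the tree recursively. A subproblem consists of a subtree, the *original* caps on its vertices, and at most one *extra* cap for each earlier level of the recursion. Its greatest vector will have the required residues.

*Splitting.* A subproblem with at most two vertices is solved by Lemma 9. Otherwise, group the branches at a centroid $o$ into two subtrees that share only $o$ and each contain at most two thirds of the edges. Let $z$ now denote the greatest vector of the subproblem. Compute $z_o$ by a sweep. Give each part the caps on its vertices and the extra cap $(o,z_o)$.

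The greatest vector of a part dominates the restriction of $z$, so it equals $z_o$ at $o$. It can therefore be glued to $z$ on the other part to give a feasible vector. Hence it is exactly the restriction of $z$. The recursion has logarithmic depth, which proves the arithmetic bound.

*Shortening the caps.* For the bit bound, we modify each part $T'$ before solving it. Let it have $s'$ vertices and put $H=(s'+1)\mu$. Define
$$\pi_v=d_v\prod_{u\in T'\setminus\{v\}}a_{u\,u(v)},$$
where $u(v)$ is the neighbour of $u$ in the direction of $v$. Then $1\le\pi_v\le2^H$, and $a_{vw}\pi_v/d_v=a_{wv}\pi_w/d_w$ on every edge. Translation by a multiple of $\pi$ therefore preserves the edge equations and the residues.

If $|z_o|\ge2^H$, choose $q$ such that $z_o-q\pi_o$ has the sign of $z_o$ and absolute value in $[2^H,2^H+\pi_o)$. Replace each extra cap $(v,c)$ by $(v,c-q\pi_v)$. We claim that the greatest vector on $T'$ becomes $z-q\pi$.

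By Lemma 5, all coordinates of $z$ and $z-q\pi$ on $T'$ have the sign of $z_o$ and absolute value larger than $M$. So $z$ meets no original cap with equality. By Lemma 9, $z$ is the greatest vector for the extra caps alone, and $z-q\pi$ is the greatest vector for their translates. It also satisfies the original caps: if the sign is positive, $T'$ has none, and otherwise its coordinates are below $-M$. This proves the claim.

Whether or not we translated, the greatest vector now has size at most $H+1$ at $o$, hence at most $2H$ everywhere. By Lemma 9, we can delete all extra caps of size larger than $2H$.

*Cost.* A subproblem with $s'$ vertices thus has $O(\log m)$ extra caps, each of size $O(s'\mu)$. Its sweep costs $\tilde O(s'\mu)$ by Theorem 7. Shortening its two parts needs only $O(\log m)$ coordinates of $\pi$, each computed by a balanced product in $\tilde O(s'\mu)$ bit operations. Each level of the recursion has $O(s)$ vertices in total. ∎

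### 4.2 Proof of Theorem 1(a)

Take $\varphi=0$. Give each $v$ with $b_v>0$ the cap $\max\{t:e_v(t)\le0\}$, which lies in $[0,d_v)$. Let $z$ be the greatest feasible vector, and let $y_v$ count the advances of the rotor at $v$ in a maximal sequence of cycle pushes.

Every cycle pushed in $T$ consists of two opposite arcs. So $y$ is feasible and $y\le z$. Suppose that $U=\{v:y_v<z_v\}$ is nonempty, and take $v\in U$. Since $e_v(y_v+1)\le e_v(z_v)\le0$, the arc $D(\rho)(v)$ leads to some $w\in T$. Then
$$f_{wv}(z_w)=f_{vw}(z_v)>f_{vw}(y_v)=f_{wv}(y_w),$$
so $w\in U$. This gives a cycle in $D(\rho)$, a contradiction.

Hence $y=z$. Applying Theorem 10 with $L=1$ to every component computes $D(\rho)$ in $\tilde O(m)$ bit operations. ∎

## 5 Routing Many Particles

Let $x$ be the odometer, and let $k_v=e_v(x_v)$ be the number of particles that leave $T$ from $v$. Conservation at $v$ reads
$$\sum_{w\sim v}\big(f_{vw}(x_v)-f_{wv}(x_w)\big)+k_v=\sigma_v.\tag{2}$$
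We first compute $k$, without computing $x$. A root $o$ is fixed, and $p$ always denotes the parent of $v$.

**Definition 11 (Bracket).** A *bracket* is a pair of integer vectors with $0\le k^-\le k\le k^+$, both zero wherever $b_v=0$. Its *gap* is $N=\sum_v(k^+_v-k^-_v)$.

### 5.1 The Initial Bracket

**Lemma 12.** *A bracket of gap at most $8m_T$ can be computed in $O(s)$ arithmetic operations, or in $\tilde O(s\mu)$ bit operations.*

*Proof.* Put $(\Delta y)_v=d_vy_v-\sum_{w\sim v}a_{wv}y_w$. To solve $\Delta y=\xi$, we eliminate vertices from the leaves upwards, in the subtraction-free form of [12]. With sums over the children $u$ of $v$, define
$$\gamma_v=b_v+\sum_u a_{vu}\frac{\gamma_u}{\gamma_u+a_{uv}},\qquad \xi'_v=\xi_v+\sum_u\frac{a_{uv}\,\xi'_u}{\gamma_u+a_{uv}}.$$
Some $b_v$ is positive, so $\gamma_o>0$. Substituting the equations of the children into that of their parent shows that $\Delta y=\xi$ is equivalent to
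$$y_o=\frac{\xi'_o}{\gamma_o},\qquad y_v=\frac{\xi'_v+a_{pv}y_p}{\gamma_v+a_{vp}}\quad(v\ne o).$$
In particular, $\Delta^{-1}$ exists and is nonnegative.

Let $d^-_v=\sum_{w\sim v}a_{wv}$, $g=\Delta^{-1}\sigma$ and $\eta=\Delta^{-1}d^-$. Since $|f_{wv}(t)-a_{wv}t/d_w|\le a_{wv}$, the vector $y_v=x_v/d_v$ satisfies $|\Delta y-\sigma|\le d^-$ componentwise. Hence $|y-g|\le\eta$. Also $|k_v-b_vy_v|\le b_v$, so
$$|k_v-b_vg_v|\le b_v\eta_v+b_v.$$
For every vector $y$ we have $\sum_v(\Delta y)_v=\sum_vb_vy_v$. Therefore $\sum_vb_vg_v<2^L$ and $\sum_v(b_v\eta_v+b_v)=m_T$.

Take integers $\hat g_v$ and $\hat\eta_v$ within 1 of $b_vg_v$ and $b_v\eta_v$. Where $b_v>0$, set $k_v^\pm=\hat g_v\pm(\hat\eta_v+b_v+2)$, replacing a negative lower bound by 0. This gives a bracket of gap at most $2(m_T+3s)\le8m_T$.

It remains to bound the precision needed. Zeros are computed exactly. Measure the error of a positive number by $|\ln(\text{computed}/\text{exact})|$, and let each rounding add at most $\varepsilon$. The error of a sum is at most the largest error of its terms. Errors at most add in products and quotients, and the map $\gamma\mapsto\gamma/(\gamma+a)$ does not increase them. Thus the $\gamma_v$ have error $O(s\varepsilon)$. Each edge then adds $O(s\varepsilon)$ in the recursions for $\xi'$ and $y$, so their errors are $O(s^2\varepsilon)$.

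It suffices to take $\varepsilon^{-1}$ equal to a large constant times $s^2(\sigma(T)+m)$. All nonzero quantities lie between $m^{-O(s)}$ and $2^Lm^{O(s)}$. For the bit bound, use floating-point numbers with $O(\mu)$ bits. For the arithmetic bound, use fixed-point numbers with denominator $(\sigma(T)+m)\,m^{O(s)}$. ∎

### 5.2 Safe Lists

Fix a bracket of gap $1\le N\le8m$. A *candidate* is a pair $(v,j)$ with $k_v^-<j\le k_v^+$. It stands for a possible $j$-th particle leaving $T$ from $v$, and its time is $\max\{t:e_v(t)\le j-1\}$. The candidate is *used* if its time is less than $x_v$, which is equivalent to $j\le k_v$.

With $\tau_v=\sigma_v-k_v^-$, equation (2) becomes
$$\sum_{w\sim v}\big(f_{vw}(x_v)-f_{wv}(x_w)\big)+\#\{\text{used candidates at }v\}=\tau_v.\tag{3}$$
Summing over $T$ shows that exactly $P=\tau(T)$ candidates are used. We know $P$, and want to identify many of these candidates.

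**Definition 13 (Safe list).** A *list at $v$* is a sequence of *items*, sorted by time, each with a positive integer weight. An item is *used* if its time is less than $x_v$, so the used items form a prefix. The list is *safe* for a set $X$ of candidates if:

- its total weight is $|X|$;
- the weight of its used items is at least the number of used candidates in $X$.

The candidates at $v$, with unit weights, form a safe list. Merging two lists at $v$ that are safe for disjoint sets gives a list that is safe for the union. The next lemma moves a list to another vertex.

**Lemma 14 (Transfer of a list).** *Let $v\ne o$. Consider a list at $v$ that is safe for the candidates of $T_v$, with times $t_1\le t_2\le\cdots$. Let $C_j$ be the weight of its first $j$ items. Keep the weights and replace each $t_j$ by*
$$t'_j=\psi_{vp}^{\,C_{j-1}-\tau(T_v)}(t_j).$$
*The result is a list at $p$ that is safe for the same set. Moreover, every item used at $p$ was used at $v$.*

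*Proof.* The new times are sorted, because both $t_j$ and $C_{j-1}$ are nondecreasing. Let $R$ be the number of used candidates in $T_v$. Summing (3) over $T_v$ gives
$$f_{pv}(x_p)=f_{vp}(x_v)+R-\tau(T_v).$$
By Definition 4, item $j$ is therefore unused at $p$, that is $x_p\le t'_j$, if and only if
$$f_{vp}(x_v)+R\le f_{vp}(t_j)+C_{j-1}.\tag{4}$$

Suppose that item $j$ is unused at $v$. Then $x_v\le t_j$, and safety gives $R\le C_{j-1}$. So (4) holds, which proves the last assertion.

If all items are used at $p$, safety is immediate. Otherwise let $j$ be the first item unused at $p$; we need $R\le C_{j-1}$. If $x_v\le t_j$, this follows from safety at $v$. If $x_v>t_j$, then $f_{vp}(x_v)\ge f_{vp}(t_j)$, and it follows from (4). ∎

To keep the lists short, we use compaction [18, 17]. Put $\kappa=2\lceil\log(2N)\rceil$. All weights will be powers of two.

**Definition 15 (Compaction).** A *compaction at level $i$* takes $2\kappa$ items of weight $2^i$ and pairs them in list order: the first with the second, the third with the fourth, and so on. In each pair it deletes the later item and doubles the weight of the earlier one. To *reduce* a list is to apply compactions, by increasing level, for as long as possible.

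A compaction moves weight to earlier items, so it preserves safety. It does not inspect the times. A reduced list has at most $2\kappa(\log N+1)\le\kappa^2$ items.

### 5.3 Shrinking the Bracket

**Lemma 16 (Certification).** *One sweep of width $\kappa^2$ finds at least $P-N/4$ used candidates, which form a prefix of the candidates at each vertex. It costs $O(N+s\kappa^2)$ arithmetic operations, or $\tilde O(N+s\mu)$ bit operations.*

*Proof.* We use the following routine.

> **Certify.**
>
> 1. At each vertex, form the list of its candidates and reduce it.
> 2. Treat the vertices from the leaves upwards. For each child in turn, transfer its list as in Lemma 14, merge it into the current list, and reduce the result.
> 3. In the final list of the root, mark the shortest prefix of weight at least $P$.
> 4. Go through all operations backwards. Across a merge or a transfer, keep the same items marked. Across a compaction, mark the prefix of the earlier list that ends at the last marked item, if there is one.

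In every list, the marked items form a prefix.

*Marked items are used.* The final list of the root is safe for all candidates. Its used prefix has weight at least $P$, and so contains the marked prefix. Going backwards across a merge or a compaction, marked items are still used, because the lists are sorted. Across a transfer, this is the last assertion of Lemma 14.

*Little weight is lost.* Undoing a merge or a transfer preserves the marked weight. When a compaction at level $i$ is undone, the marked prefix separates at most one pair, so the marked weight drops by at most $2^i$.

The items of weight $2^i$ created during the whole routine arise from disjoint sets of $2^i$ candidates. There are thus at most $N/(2^{i+1}\kappa)$ compactions at level $i$. They occur only if $2^{i+1}\le N$, so on at most $\log N$ levels. The total loss is at most $N\log N/(2\kappa)\le N/4$. At the end of line 4, the marked items are candidates of unit weight.

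*Cost.* We have $|\tau(T_v)|<2^L$, so the offsets have absolute value at most $N+2^L\le M$. The times of the candidates lie in $[0,m(2^L+8m))\subseteq[0,M)$. We compute them only for the at most $\kappa^2$ items per vertex that survive line 1.

Line 2 is a sweep. Indeed, a standard merge compares only items of different lists, and the offsets depend only on $\tau$ and on the order and weights of the items. Theorem 7 applies with $\omega_v=\mu$. For the arithmetic bound we execute the sweep directly.

The control program computes $O(s\kappa^2)$ offsets. To reduce a list, it keeps one sublist per level, ordered by position. A compaction passes half of its items to the next level, so this takes time linear in the length of the list, plus $O(\log N)$. Line 4 needs only the stored orders of the items. This bookkeeping takes $O(N+s\kappa^2)$ operations on $O(\log m)$-bit integers. ∎

**Lemma 17 (Shrinking).** *Within the same bounds, a bracket of gap $1\le N\le 8m$ can be replaced by one of gap at most $3N/4$.*

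*Proof.* If $P\ge N/2$, Lemma 16 finds at least $N/4$ used candidates, and we raise $k^-$ accordingly.

Otherwise we pass to the mirror functions $\bar f$. Replace $x$ by $-x$, each candidate time $t$ by $-t-1$, and $\tau_v$ by $\bar\tau_v=k_v^+-k_v^--\tau_v$. Since $-t-1<-x_v$ is equivalent to $t\ge x_v$, used and unused candidates are exchanged. Equation (3) holds for the new data, with $\bar\tau(T)=N-P>N/2$.

The proofs of Lemmas 14 and 16 rely only on (3) and on the bound $M$ for initial times and offsets. The new initial times lie in $[-M,0)$, and the new offsets have absolute value at most $2N+2^L\le M$. So Certify finds at least $N/4$ candidates that are unused in the original sense. They form a suffix at each vertex, and we lower $k^+$ accordingly. ∎

### 5.4 Proof of Theorem 1(b)

Start from Lemma 12 and apply Lemma 17 until the gap is 0. There are $O(\log m)$ rounds, and their gaps sum to $O(m_T)$. We obtain $k$ in $O(m_T+s\log^3m)$ arithmetic operations, or in $\tilde O(m_T+s\mu)$ bit operations.

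Let $\ell_v$ be the least $t\ge0$ with $e_v(t)=k_v$. Then $\ell_v\le x_v$ and $\ell_v\le m2^L\le M$. The number of particles sent from $v$ to a vertex $w\notin T$ is $f_{vw}(\ell_v)$. These numbers give the arrivals in sinks and in later components. There are $O(n)$ such adjacent pairs $(v,w)$ in the whole graph.

It remains to find the rotors. By (2), the net flows $\varphi_{vw}=f_{vw}(x_v)-f_{wv}(x_w)$ are now known:
$$\varphi_{vp}=\sigma(T_v)-k(T_v),\qquad|\varphi_{vp}|<2^L.$$
We claim that $x$ is the least vector $y\ge\ell$ with these net flows. For any such $y$, the vector $y'=\min(x,y)$ has the same net flows. Since $\ell\le y'\le x$, we also have $e_v(y'_v)=k_v$. So $y'$ is a nonnegative solution of the equations of Lemma 3 on $T$, and $x\le y'\le y$.

Consequently, $-x$ is the greatest vector of the capped system with functions $\bar f$, net flows $-\varphi$ and caps $(v,-\ell_v)$. Theorem 10 gives all residues $x_v\bmod d_v$. Summing the costs over the components, with $\mu=O(L+\log m)$, proves the theorem. ∎

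## 6 Rotor Games

In the games of [2], players Max and Min own disjoint, possibly empty, subsets of $V_0$. A *strategy* fixes the initial rotors at the vertices of its player, and the other rotors are given. One particle starts at $u_0\in V_0$. Max wants to maximize the value of the sink reached, and Min to minimize it. Only the order of the values matters, so we assume they are given as ranks in $\{1,\dots,n\}$.

We accelerate the backward induction of [2]. We also recover equilibrium strategies for non-binary values, a point left open there.

**Theorem 18.** *For such a game on a stopping tree-like multigraph, the value at $u_0$ and a pair of equilibrium strategies can be computed in $\tilde O(m)$ bit operations.*

*Proof.* Fix a threshold $\nu$, and call a sink *good* if its value is at least $\nu$. Delete the vertices unreachable from $u_0$, and root the remaining tree at $u_0$. A subtree without a sink always returns the particle. Below, "child" means a child whose subtree contains a sink, and we consider only vertices with such a subtree.

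*Backward induction.* Fix all rotors. Send the particle into $v$ from its parent $p$, and send it again whenever it returns. The return flow $r_v$ is the number of times it is sent. The *score* of $v$ is $1/r_v$ if the particle ends in a good sink, and $-1/r_v$ otherwise. A sink has $r_v=1$.

At any other vertex, put $t_u=\max\{t:f_{vu}(t)\le r_u-1\}$ for each child $u$. These times are distinct. The particle ends below the child with the smallest $t_u$, and for this child $r_v=1+f_{vp}(t_u)$. At the root we take $f_{vp}=0$.

Let $t^+$ and $t^-$ be the smallest times among children of positive and negative score, respectively, or $+\infty$ if there are none. The score of $v$ is $1/(1+f_{vp}(t^+))$ if $t^+<t^-$, and $-1/(1+f_{vp}(t^-))$ otherwise. Raising the score of a child cannot increase $t^+$ or decrease $t^-$. So it cannot lower the score of $v$.

Now let the owner of each vertex, from the leaves upwards, choose the initial arc giving the best score against the scores already computed. By monotonicity and induction, Max's choices guarantee at least the computed score at every vertex, and Min's choices guarantee at most that score. The sign at the root gives the winner and a winning strategy.

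*One vertex.* We proceed as in [2]. Whatever the initial arc, the rotor first makes $q=\min_u\lfloor(r_u-1)/a_{vu}\rfloor$ full turns. The last departure occurs during the next turn, as soon as some child $u$ has received $r_u-qa_{vu}$ more particles. The position of this departure is nondecreasing in the initial position. Two pointers therefore examine all initial arcs in $O(d_v)$ steps, with counters truncated at $a_{vu}+1$. The bit cost is $\tilde O(d_v+\sum_u\|r_u\|)$.

*Branching vertices.* We have $r_v\le mr_u$ for every child $u$. Hence $r_v\le m^{\delta_v}$, where $\delta_v$ is the distance from $v$ to a nearest sink below it. Link each non-sink vertex to a child with the smallest $\delta$, which gives disjoint paths ending in sinks. If $v$ has at least two children, one of them starts such a path, and this path has at least $\delta_v$ vertices. Thus $\sum\delta_v\le n$ over the branching vertices.

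*Chains.* The remaining non-sink vertices form maximal chains of vertices with one child. Each chain lies directly above a sink or a branching vertex $w$, and the sign of the score is constant along it. At a vertex $v$ of the chain, adding $a_{vu}$ to $r_u$ adds $a_{vp}$ to $r_v$ and preserves the optimal arcs.

For an interval of the chain, put $\alpha=\prod a_{vu}$ and $\beta=\prod a_{vp}$. Write the entering return flow as $r'+q\alpha$ with $1\le r'\le\alpha$. Treat the two halves recursively, starting from $r'$, and add $q\beta$ to the result. A single vertex is treated directly after this reduction. As in Theorem 7, this gives the optimal arcs and the exact return flow at the top. For a chain of length $\ell$, the cost is $\tilde O(\delta_w+\sum_vd_v)$, summed over its vertices, and the result has $\tilde O(\delta_w+\ell)$ bits. Hence all chains and branching vertices together cost $\tilde O(m)$.

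*Equilibrium.* Binary search finds the largest threshold $\nu^*$ at which Max wins. His strategy for $\nu^*$ guarantees a value of at least $\nu^*$. Min's strategy for $\nu^*+1$ guarantees at most $\nu^*$. These two strategies form an equilibrium. ∎

## Future Work

Lemma 14 uses the fact that a subtree communicates with the rest of the graph through a single edge, so that its events can be placed on one time line. We do not know whether near-linear time is possible for bounded treewidth, where this fails. It also remains open whether many particles can be routed on tree-like multigraphs in $O(m)$ arithmetic operations, as one particle can [2].
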